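# MeGA-MP from One Curve and One Sum

Claude

*Autonomous unpublished manuscript*

**A Short Proof that Metric Graph Advection Message Passing Is Exact up to Interpolation**

## Abstract

Transport through pipe networks is commonly modeled by linear advection on a metric graph. Strotherm, Hermes, Artelt and Hammer recently introduced MeGA-MP, a message-passing solver for this model, and showed that it recovers the node signals up to an explicit interpolation error. Their proof passes through fourteen auxiliary results. We give a direct proof that needs none of them. One backward characteristic yields exactness in continuous time, one substochastic matrix describes the iterations, and one telescoping sum yields the error bound. The bound comes out of an identity, gains a damping factor, and needs one assumption fewer. Three examples show that certain conditions used in the original proofs, but missing from the printed statements, cannot be dropped.

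## 1 Introduction

In a water distribution system, a dissolved substance travels along pipes and is mixed at junctions. Flows vary in time and may reverse, so the water arriving at a junction may have left a neighboring junction, or the same one, at some earlier time. *Metric graph advection message passing* (MeGA-MP), due to Strotherm et al. (2026) and cited below as [S], turns this observation into an algorithm that stores time series at nodes only.

The main guarantee of [S] has two parts. *Physical alignment* (Theorems 3.5 and C.15 there) says that the message-passing equation is exact in continuous time. The *interpolation error* theorem (Theorems 3.7 and C.24) bounds the error of the discrete algorithm. The first part rests on eleven auxiliary results, which classify four kinds of transport times and approach the ends of an edge by perturbed characteristics. The second rests on three more, which expand the exact and the numerical solution over two different trees. These expansions are then regrouped to be compared.

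**Contributions.** We prove both parts from elementary calculus and linear algebra.

- For physical alignment, we follow only the characteristic that arrives at the node, on its closed time interval. No classification or perturbation is needed (Section 3.1).
- We write the iterations as powers of a substochastic matrix. Exactness for exact interpolation follows in one line, without trees (Section 3.2).
- For the full bound, we telescope the difference of the two solutions over a single tree. This replaces both expansions and the regrouping, and makes Assumption C.22 of [S] unnecessary (Section 3.2).

Appendix B contains the complete proofs. Read literally, Theorems 3.5, 3.6 and C.24 of [S] each fail in a corner case that their proofs exclude. We state the relevant conditions explicitly and give the counterexamples in Appendix A, on which the proofs do not depend.

**Related Work.** The model, the algorithm, the inflow trees and the form of the bound are taken from [S], which contains the only earlier proof known to us. Our tools come from the theory of transport equations and of Markov chains, which we discuss in turn.

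The method of characteristics is classical (Evans, 2010) and is also the basis of [S]. Tracing water backward through a network, so that a concentration becomes a weighted sum of delayed inputs, appears in Zierolf et al. (1998) and in the particle backtracking algorithm of Shang et al. (2002). Our proof of physical alignment is a direct use of that idea. Roggensack (2015) proves well-posedness of weak solutions on networks with sign-changing velocities.

Reading a monotone transport scheme as a backward Markov chain is the approach of Delarue and Lagoutière (2011) to the upwind scheme. Our convergence argument is the standard one for absorbing chains (Kemeny and Snell, 1976), and our telescoping sum is an elementary form of optional stopping. We claim only the application of these ideas to MeGA-MP. No result from these works is assumed.

## 2 Background

**Advection on Metric Graphs.** Let $\mathcal G=(V,E)$ be a finite symmetric directed graph. An edge $e_{uv}$ has a length $l_{uv}=l_{vu}>0$, a capacity $\alpha_{uv}=\alpha_{vu}>0$, a velocity $\nu_{uv}(t)=-\nu_{vu}(t)$ and a flow rate $q_{uv}=\alpha_{uv}\nu_{uv}$. Nodes and edges carry nonnegative signals $c_v(t)$ and $c_{uv}(t,z)=c_{vu}(t,l_{uv}-z)$. The *edge dynamics* are

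$$
\partial_t c_{uv}(t,z)+\nu_{uv}(t)\,\partial_z c_{uv}(t,z)=0,\qquad t\in\mathbb R,\quad 0<z<l_{uv}. \tag{1}
$$

**Coupling Conditions.** The inflow neighbors of $v$ and their weights are

$$
\mathcal N_-(v,t)=\{u\in\mathcal N(v):\nu_{uv}(t)>0\},\qquad
w_{uv}(t)=\frac{q_{uv}(t)}{\sum_{u'\in\mathcal N_-(v,t)}q_{u'v}(t)}. \tag{2}
$$

All other neighbors have weight zero. When $v$ has an inflow neighbor, *mixing at nodes* reads

$$
c_v(t)=\sum_{u\in\mathcal N_-(v,t)}w_{uv}(t)\,c_{uv}(t,l_{uv}). \tag{3}
$$

*Inflow continuity*, written out for both orientations of an edge, reads

$$
c_{uv}(t,0)=c_u(t)\ \text{ if }\nu_{uv}(t)>0,\qquad
c_{uv}(t,l_{uv})=c_v(t)\ \text{ if }\nu_{uv}(t)<0. \tag{4}
$$

On a set $V_{\mathrm b}\subsetneq V$ of *boundary nodes*, the signal is prescribed at all times.

## 3 Method: A Direct Analysis of MeGA-MP

Section 3.1 treats continuous time, and Section 3.2 treats the discrete algorithm.

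### 3.1 Physical Derivation of MeGA-MP

**Transport Times.** For $u\in\mathcal N_-(v,t)$, the *transport time* is

$$
\delta t_{uv}(t)=\min\Big\{\delta>0:\int_{t-\delta}^{t}\nu_{uv}(r)\,dr\in\{-l_{uv},0,l_{uv}\}\Big\}, \tag{5}
$$

provided that the minimum exists. The *departure time* is $s_{uv}(t)=t-\delta t_{uv}(t)$. The *sender* $\sigma_{uv}(t)$ is $v$ if the integral vanishes at the minimum, and $u$ otherwise.

**Message Function.** The message is the sender's signal at departure:

$$
\phi_{uv}(t)=c_{\sigma_{uv}(t)}\big(s_{uv}(t)\big). \tag{6}
$$

**Theoretical Guarantees.** We work with the following regularity.

**Assumption 3.1 (Smoothness).**

1. Each $\nu_{uv}$ is continuous. Each $c_{uv}$ is differentiable on $\mathbb R\times(0,l_{uv})$ and continuous on $\mathbb R\times[0,l_{uv}]$.
2. If $\nu_{uv}$ vanishes at a departure time $s_{uv}(t)$, then the sender's signal is right-continuous at that time.

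Item 1 is Assumption 3.4 of [S]. Item 2 is weaker than what [S] uses: the proofs of its Theorems C.10 and C.11 take node signals to be $C^1$ and apply (4) at zero flow too. If (4) is imposed at zero flow, our proof does not need item 2. With neither convention, the next theorem is false (Example A.1).

**Theorem 3.2 (Physical alignment).** *Let Assumption 3.1 hold, and let (3) hold at $v\in V$ and $t\in\mathbb R$. Suppose that, for each $u\in\mathcal N_-(v,t)$, the signal $c_{uv}$ obeys (1) and (4) and the minimum (5) exists. Then*

$$
c_v(t)=\sum_{u\in\mathcal N_-(v,t)}w_{uv}(t)\,\phi_{uv}(t). \tag{7}
$$

Since the remaining weights vanish, this is the message-passing equation of [S].

### 3.2 Final Algorithm and Its Error

From now on, as in [S], the ground truth $c$ satisfies (7) at non-boundary nodes whenever there is inflow and the transport times exist.

**Temporal Discretization.** Let $T=\{t_1<\dots<t_n\}$ be a grid with spacing $dt$ and history $\{t_1,\dots,t_i\}$, where $i\ge1$. A *site* $(v,t)\in V\times T$ is *known* if $v\in V_{\mathrm b}$ or $t\le t_i$, and *unknown* otherwise. We denote the two sets of sites by $K$ and $U$.

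The algorithm presupposes that each unknown site has inflow, and that its departure times exist and are at least $t_1$. For such a departure time $s=s_{uv}(t)$, let $t^-\le s<t^+$ be the enclosing grid times, and put

$$
a^+=(s-t^-)/dt\ge0,\qquad a^-=1-a^+>0.
$$

With $\sigma=\sigma_{uv}(t)$, the interpolated message of a vector $f\in\mathbb R^{V\times T}$ is

$$
\varphi_{uv}[f](t)=a^-f_\sigma(t^-)+a^+f_\sigma(t^+).
$$

**Model Iterations.** Define a matrix $P$ by

$$
(Pf)_v(t)=\sum_{u\in\mathcal N_-(v,t)}w_{uv}(t)\,\varphi_{uv}[f](t)\ \text{ on }U,\qquad Pf=0\ \text{ on }K. \tag{8}
$$

Let $\hat c^{(0)}$ equal $c$ on $K$ and zero on $U$. The MeGA-MP iterates and prediction are

$$
\hat c^{(k)}=P^k\hat c^{(0)},\qquad \hat c=\sum_{k\ge0}\hat c^{(k)}. \tag{9}
$$

Including the term $k=0$ changes nothing on $U$ and sets $\hat c=c$ on $K$.

**Theorem 3.3 (Convergence of model iterations).** *We have $\|P^n\|_\infty<1$. Hence the series (9) converges geometrically, and $\hat c$ is the unique solution of*

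$$
\hat c=\hat c^{(0)}+P\hat c. \tag{10}
$$

*If the directed graph of positive entries of $P$ has no cycles or loops, for instance if all transport times are at least $dt$, then $\hat c^{(k)}=0$ for $k>|U|$.*

Theorem 3.6 of [S] asserts finite termination without any condition, but Example A.2 shows that one is needed.

**Inflow Trees.** To state the error bound, we recall the two trees of [S, Definition C.17]. Fix a site $(v,t)$. The vertices of both trees are paths starting at $(v_0,\tau_0)=(v_0,\hat\tau_0)=(v,t)$.

- In the *exact tree*, a path ending at $(v_k,\tau_k)$ has one child for each $u_{k+1}\in\mathcal N_-(v_k,\tau_k)$. The child ends at the corresponding sender $v_{k+1}$ and departure time $\tau_{k+1}$. Any stopping rule is allowed.
- In the *interpolation tree*, a path ending at $(v_k,\hat\tau_k)\in U$ has two children for each $u_{k+1}\in\mathcal N_-(v_k,\hat\tau_k)$. They end at the corresponding sender $v_{k+1}$ and the grid times $\hat\tau_{k+1}=t^\pm$, and carry the coefficients $a_{k+1}=a^\pm$. Paths ending in $K$ are leaves.

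The *route* of a path is its sequence of pairs $(u_k,v_k)$.

**Assumption 3.4 (Identifiable paths).** Both trees are finite, and every leaf of the interpolation tree has the route of a leaf of the exact tree.

This is Assumption C.21 of [S], where the trees are also treated as finite (see Remark A.5).

A route determines its exact times. Hence every vertex $p$ of the interpolation tree, of depth $m$ say, carries both sequences of times. We write $v_p,\tau_p,\hat\tau_p$ for its final node and times, and set

$$
a(p)=\prod_{k=1}^{m}a_k,\qquad
w(p)=\prod_{k=0}^{m-1}w_{u_{k+1}v_k}(\tau_k),\qquad
\hat w(p)=\prod_{k=0}^{m-1}w_{u_{k+1}v_k}(\hat\tau_k).
$$

At an inner (non-leaf) vertex $p$, the assumption implies that each $u\in\mathcal N_-(v_p,\hat\tau_p)$ also lies in $\mathcal N_-(v_p,\tau_p)$, with the same sender at both times. The grid may still *miss* inflows, namely those in

$$
M(p)=\mathcal N_-(v_p,\tau_p)\setminus\mathcal N_-(v_p,\hat\tau_p).
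$$

Their contribution is

$$
R(p)=a(p)\,w(p)\sum_{u\in M(p)}w_{uv_p}(\tau_p)\,\phi_{uv_p}(\tau_p)\ \ge 0.
$$

We say that *no inflow is missed* if $M(p)=\emptyset$ for all inner $p$ with $a(p)>0$.

**Theoretical Guarantees.** Define the one-step interpolation residual by $\rho=0$ on $K$ and

$$
\rho_v(t)=\sum_{u\in\mathcal N_-(v,t)}w_{uv}(t)\big(\phi_{uv}(t)-\varphi_{uv}[c](t)\big)\quad\text{on }U.
$$

**Theorem 3.5 (Interpolation error).**

1. *On $V\times T$, we have $c-\hat c=(I-P)^{-1}\rho$. In particular, $\phi=\varphi[c]$ implies $\hat c=c$.*
2. *If Assumption 3.4 holds at the site $(v,t)$, then, with sums over the interpolation tree,*

$$
c_v(t)-\hat c_v(t)=\sum_{p\text{ leaf}}a(p)\Big(w(p)\,c_{v_p}(\tau_p)-\hat w(p)\,c_{v_p}(\hat\tau_p)\Big)+\sum_{p\text{ inner}}R(p). \tag{11}
$$

3. *If, moreover, no inflow is missed, then*

$$
|c_v(t)-\hat c_v(t)|\le\sum_{p\text{ leaf}}a(p)\Big(\hat w(p)\,\big|c_{v_p}(\tau_p)-c_{v_p}(\hat\tau_p)\big|+\big|c_{v_p}(\tau_p)\big|\,\big|w(p)-\hat w(p)\big|\Big). \tag{12}
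$$

Part 1 gives Theorem 3.7 of [S] without either of its assumptions on trees. Replacing the leading factor $\hat w(p)\le1$ in (12) by $1$ gives precisely the bound of Theorem C.24.

The proof in [S] also requires that no inflow is missed (Remark A.4), and its bound can fail otherwise (Example A.3). Identity (11) covers that case as well.

## 4 Discussion & Conclusion

Theorems 3.2 and 3.5 together show that MeGA-MP solves linear advection on a metric graph up to the error of temporal interpolation. Two choices keep the proofs short. Starting from an inflow neighbor fixes the direction in which the characteristic arrives, which removes the classification of transport times. Following the difference of the two solutions removes the need for a closed form of either.

**Limitations.** As in [S], we assume a sufficiently smooth solution and exactly known transport times. Messages that depart before the first grid time require initial data on the edges and are not covered.

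**Future Work.** Part 1 of Theorem 3.5 remains valid when exact and numerical routes differ. It is therefore a natural starting point for convergence rates under frequent flow reversals.

## References

F. Delarue and F. Lagoutière. Probabilistic analysis of the upwind scheme for transport equations. *Archive for Rational Mechanics and Analysis*, 199, 2011. arXiv:0712.3217.

L. C. Evans. *Partial Differential Equations*. Second edition, American Mathematical Society, 2010.

J. G. Kemeny and J. L. Snell. *Finite Markov Chains*. Springer, 1976.

A. Roggensack. Well-posedness of space and time dependent transport equations on a network. arXiv:1506.07966, 2015.

F. Shang, J. G. Uber and M. M. Polycarpou. Particle backtracking algorithm for water distribution system analysis. *Journal of Environmental Engineering*, 128(5):441–450, 2002.

[S] J. Strotherm, L. Hermes, A. Artelt and B. Hammer. MeGA-MP: Metric graph advection message passing. arXiv:2607.05167, 2026.

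M. L. Zierolf, M. M. Polycarpou and J. G. Uber. Development and autocalibration of an input-output model of chlorine transport in drinking water distribution systems. *IEEE Transactions on Control Systems Technology*, 6(4), 1998.

## A Details on Theoretical Guarantees

This appendix compares our hypotheses with those of [S]. In the examples, all lengths and capacities are $1$, item 1 of Assumption 3.1 holds, and the flow is balanced at every non-boundary node.

**Example A.1 (Departure at zero flow).** Let $v$ have three boundary neighbors $u,u',o$, with

$$
\nu_{uv}=3t^2,\qquad \nu_{u'v}=1,\qquad \nu_{vo}=1+3t^2.
$$

Let all signals vanish, except that $c_u(0)=1$. Equations (1), (3) and (4) hold, because (4) imposes nothing on $e_{uv}$ at time $0$. The message arriving along $e_{uv}$ at $t=1$ leaves $u$ at time $0$, so (7) would read $0=3/4$.

**Example A.2 (Iterations that do not terminate).** Take the path $u,v,o$ with boundary nodes $u,o$ and $\nu_{uv}=\nu_{vo}=t-\frac34$. Let all signals equal $1$, and let $T=\{0,1\}$ with history $\{0\}$. At $t=1$, the integral in (5) is $\delta/4-\delta^2/2$, so the transport time is $\frac12$ and the sender is $v$. Thus

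$$
(Pf)_v(1)=\tfrac12f_v(0)+\tfrac12f_v(1),\qquad \hat c^{(k)}_v(1)=2^{-k}\quad(k\ge1).
$$

The series converges to the correct value, but no iterate vanishes. The finiteness argument in Remark C.18 of [S] does not cover this case, in which $t^+=t$.

**Example A.3 (A missed inflow).** Take boundary nodes $b,b',o$ and non-boundary nodes $u,v$, with

$$
\nu_{bu}=2-\sin^2\pi t,\qquad \nu_{b'u}=\sin^2\pi t,\qquad \nu_{uv}=\nu_{vo}=2.
$$

Let $c_b=c_{bu}=0$ and $c_{b'}=c_{b'u}=1$. Mixing gives $c_u(t)=\frac12\sin^2\pi t$. Transporting this signal downstream at speed $2$ defines a smooth solution with $c_v(t)=c_u(t-\frac12)$.

Choose $T=\{0,\dots,4\}$, history $\{0\}$ and root $(v,4)$, and stop the exact tree at boundary nodes. The inflow from $b'$ vanishes at all grid times. Hence every interpolation leaf is reached through $u$ and then $b$, using only grid times of at least $2$. Assumptions C.21 and C.22 of [S] therefore hold as printed. Since $c_b=0$, both $\hat c_v(4)$ and the bound of Theorem C.24 are zero. Yet $c_v(4)=\frac12$, which is exactly the second sum in (11).

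**Remark A.4 (The original proof excludes missed inflows).** The proof of Theorem C.24 distributes each exact leaf over the interpolation leaves with the same route. For this, their coefficients $a(p)$ must sum to $1$. Along a fixed exact route, the sum of the coefficients starts at $1$ and never increases, since $a^-+a^+=1$. It loses $a(p)$ when the route continues from $p$ through some $u\in M(p)$. So the sums can equal $1$ for all exact leaves only if no inflow is missed.

**Remark A.5 (Finiteness).** Under the route condition of Assumption 3.4, finiteness is automatic if no inflow is missed. Repeatedly choosing $t^-$ leads from any interpolation vertex to a leaf, so every interpolation route is an exact route. Conversely, any exact route can be followed in the interpolation tree, always choosing $t^-$, until a leaf is reached. This takes at most $n-1$ steps, and the exact route ends there too. Both trees thus have depth less than $n$.

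## B Proofs

### B.1 Proof of Theorem 3.2

By (3), it suffices to prove $c_{uv}(t,l_{uv})=\phi_{uv}(t)$ for each $u\in\mathcal N_-(v,t)$. Fix such a $u$, and abbreviate the length, velocity, departure time and sender by $l,\nu,s,\sigma$. Put

$$
z(r)=l-\int_r^t\nu(\xi)\,d\xi,\qquad\text{so that}\qquad z'=\nu,\quad z(t)=l.
$$

By (5), $s$ is the last time before $t$ at which $z\in\{0,l,2l\}$.

*Step 1: $c_{uv}(t,l)=c_{uv}(s,z(s))$.*

Since $z'(t)>0$, the curve lies in $(0,l)$ just before $t$. It avoids $0$ and $l$ on $(s,t)$, so by the intermediate value theorem it lies in $(0,l)$ on that whole interval. In particular, either $z(s)=0$ and $\sigma=u$, or $z(s)=l$ and $\sigma=v$.

The function $r\mapsto c_{uv}(r,z(r))$ is continuous on $[s,t]$. By the chain rule and (1), its derivative vanishes on $(s,t)$. Hence it is constant on $[s,t]$.

*Step 2: $c_{uv}(s,z(s))=c_\sigma(s)$.*

For $r\in(s,t)$, the mean value theorem gives a $\xi\in(s,r)$ with

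$$
\nu(\xi)=\frac{z(r)-z(s)}{r-s}.
$$

This is positive if $z(s)=0$ and negative if $z(s)=l$. In both cases, (4) gives

$$
c_{uv}(\xi,z(s))=c_\sigma(\xi).
$$

Let $r\downarrow s$. If $\nu(s)=0$, the claim follows by taking the limit, using Assumption 3.1. If $\nu(s)\ne0$, then $\nu(s)$ has the same sign as $\nu(\xi)$, and (4) applies at $s$ itself.

The two steps give $c_{uv}(t,l)=c_\sigma(s)=\phi_{uv}(t)$. ∎

### B.2 Proof of Theorem 3.3

The matrix $P$ is nonnegative, with row sums $1$ on $U$ and $0$ on $K$. It therefore describes a random walk on the sites that stops on reaching $K$. The row sums of $P^n$ are the probabilities of making at least $n$ steps.

From any unknown site, the walk moves to a strictly earlier time with positive probability, because $a^->0$ and $t^-\le s<t$. All sites at time $t_1$ are known, so at most $n-1$ such moves lead to $K$. Hence each of the finitely many row sums of $P^n$ is less than $1$. It follows that $\sum_kP^k$ converges geometrically to $(I-P)^{-1}$, which proves (10) and uniqueness.

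If there are no cycles or loops, the walk visits each unknown site at most once, so $P^k=0$ for $k>|U|$. This is the case when all transport times are at least $dt$, since every step of positive probability then decreases the time. ∎

### B.3 Proof of Theorem 3.5

*Part 1.* By (7) and (8), $c=\hat c^{(0)}+Pc+\rho$ on $V\times T$. Subtracting (10) gives $(I-P)(c-\hat c)=\rho$.

*Part 2.* To each vertex $p$ of the interpolation tree, assign the discrepancy

$$
D(p)=a(p)\Big(w(p)\,c_{v_p}(\tau_p)-\hat w(p)\,\hat c_{v_p}(\hat\tau_p)\Big).
$$

Let $p$ be an inner vertex, and write $y=v_p$, $\tau=\tau_p$ and $\hat\tau=\hat\tau_p$. Consider the two children $p_u^\pm$ belonging to $u\in\mathcal N_-(y,\hat\tau)$. By Assumption 3.4, both have the exact endpoint $(\sigma_{uy}(\tau),s_{uy}(\tau))$. Since $a^-+a^+=1$,

$$
D(p_u^-)+D(p_u^+)=a(p)\Big(w(p)\,w_{uy}(\tau)\,\phi_{uy}(\tau)-\hat w(p)\,w_{uy}(\hat\tau)\,\varphi_{uy}[\hat c](\hat\tau)\Big).
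$$

Sum over $u\in\mathcal N_-(y,\hat\tau)=\mathcal N_-(y,\tau)\setminus M(p)$. By (7), the first terms add up to $a(p)\,w(p)\,c_y(\tau)-R(p)$. By (10) at the unknown site $(y,\hat\tau)$, the subtracted terms add up to $a(p)\,\hat w(p)\,\hat c_y(\hat\tau)$. Therefore

$$
D(p)=R(p)+\sum_{p'\text{ child of }p}D(p').
$$

Adding these equations over all inner vertices, the sum telescopes to

$$
D(\text{root})=\sum_{p\text{ leaf}}D(p)+\sum_{p\text{ inner}}R(p).
$$

The left-hand side is $c_v(t)-\hat c_v(t)$. Every leaf ends in $K$, where $\hat c=c$. This proves (11).

*Part 3.* If no inflow is missed, every $R(p)$ vanishes. In each remaining term of (11), write

$$
w\,c(\tau)-\hat w\,c(\hat\tau)=\hat w\,\big(c(\tau)-c(\hat\tau)\big)+(w-\hat w)\,c(\tau).
$$

The triangle inequality now gives (12). ∎
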